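# Which Consistency Checks Can Correct a Weak Teacher?

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong student can surpass a weak teacher when its answers must be consistent with one another. Existing expansion bounds treat one kind of consistency, that neighboring inputs share a label, and assume that a consistent student has already been found. We allow arbitrary logical checks and determine what supervised fine-tuning, modeled as an ERM oracle, can achieve with them.

For binary labels we prove a trichotomy. Suppose the truth fails a $\mu$ fraction of the checks. Depending only on the logical form of the checks, the best attainable error is of order $\mu$, of order $\sqrt\mu$, or no better than the teacher's. Polynomially many fine-tuning calls attain the first two rates. All three lower bounds hold against exponentially many calls. For every finite label set and every finite family of checks, we also give a formula for the optimal error and one procedure that attains it, up to arbitrarily small slack.

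## 1 Introduction

Weak supervision trains a capable model on labels from a less capable one. The hope is that the student will fix the teacher's mistakes and answer questions that the teacher skipped. Lang, Sontag and Vijayaraghavan [1] call these effects *pseudolabel correction* and *coverage expansion*, and explain both through expansion. If mistakes have many neighbors that are not mistakes, then a student that gives neighbors the same label cannot make many mistakes.

Agreement between neighbors is only one way to test a model without knowing the answers. An overseer who cannot judge a claim still knows that the claim and its negation are not both true. The overseer may also know that one claim entails another, or that two premises entail a conclusion. Such checks are central to proposals for eliciting knowledge from models that humans cannot supervise directly [2, 3, 4]. This raises two questions. *Which checks let training correct a weak teacher? What is the best way to use them?*

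We answer both for procedures that access the student through supervised fine-tuning. A procedure may compute any labels and weights, fit the student to them, inspect the result, and repeat. Self-training, co-training, confidence filtering and boosting all have this form.

For binary labels, every finite family of checks falls into one of three classes (Section 4). Fix the expansion constants. Let $\alpha$ be the teacher's error, assumed below a constant, and let $\mu\le\alpha^2$ be the rate at which the truth fails a check.

| Class | Example checks, in addition to paraphrase | Optimal error |
|---|---|---|
| I | negation; or entailment and mutual exclusion | $\Theta(\mu)$ |
| II | negation together with entailment | $\Theta(\sqrt\mu)$ |
| III | "$a$ and $b$ imply $c$"; parity; exactly one of three | $\alpha$, even if $\mu=0$ |

In Classes I and II the teacher's error disappears from the bound. In Class III the checks can determine the truth uniquely while fine-tuning fails to remove even one percent of the teacher's errors. Expansion therefore does not by itself make weak-to-strong generalization attainable.

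Section 5 treats arbitrary finite label sets. We identify a finite obstruction, called a *template*, and prove that it is the only one. An error level is either reached with a number of calls independent of the student's dimension, or requires exponentially many.

## 2 Related Work

Expansion entered this area with the analysis of co-training [5] by Balcan, Blum and Yang [6], whose algorithm needs learners that are never confidently wrong. Wei et al. [7], Cai et al. [8] and Lang et al. [1] bound the error of a student that is robust on neighborhoods. Cai et al. already obtain an error that vanishes with the inconsistency of the truth, taking the solution of a joint optimization problem as given. He and Huang [9] derive minimax corrections of a teacher under Markov and Laplacian constraints, for squared loss. General constraints on unlabeled data have been studied statistically [10, 11]. We know of no earlier classification of the checks that supervised training can exploit.

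Our results parallel the theory of constraint satisfaction. Dalmau and Krokhin [12] classify robust satisfiability for Boolean constraints using Post's lattice [13]. Raghavendra [14], under the Unique Games Conjecture, and Yoshida [15], for constant-time algorithms, give single algorithms that are optimal for every constraint family. Our random instances follow Yoshida's idea of sampling from locally consistent distributions. The classification here is different, because the goal is to recover the truth. Horn constraints are robustly satisfiable but lie in Class III. Negation defeats the basic linear relaxation but lies in Class I.

Lower bounds for ERM oracles in other learning problems appear in [16, 17], which also hide a target in a random class. The additional difficulty here is that the learner sees exponentially many checks that depend on the target. Other borrowed tools are credited where they are used.

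## 3 Setup and Shortcomings of Existing Bounds

**Notation.** The input space $\mathcal X$ and label set $\mathcal Y$ are finite, and no upper bound depends on $|\mathcal X|$. The truth is $y:\mathcal X\to\mathcal Y$. The teacher $\tilde y:\mathcal X\to\mathcal Y\cup\{\varnothing\}$ is deterministic and abstains outside a covered set $S$. Students are evaluated on a distribution $\mathcal D$. Weakly labeled examples come from a distribution $\mathcal D_S$ on $S$, typically $\mathcal D(\cdot\mid S)$. Write
$$\operatorname{err}(f)=\mathbb P_{\mathcal D}(f\ne y),\qquad \operatorname{err}_S(f)=\mathbb P_{\mathcal D_S}(f\ne y).$$
The student class $\mathcal F$ contains $y$ and has Natarajan dimension at most $d$, where $d\ge1$. For binary labels this is the VC dimension.

Let $\Gamma$ be a finite family of relations on $\mathcal Y$, of arity at most $k$, that includes equality. A *check* is a tuple $(R;x_1,\dots,x_r)$ with $R\in\Gamma$. Checks are drawn from a distribution $\mathcal Q$ and may involve auxiliary inputs outside the support of $\mathcal D$. Put
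$$\operatorname{viol}(f)=\mathbb P_{\mathcal Q}\big((f(x_1),\dots,f(x_r))\notin R\big).$$

**Problem setup.** A *procedure* receives independent samples from $\mathcal D$, $\mathcal D_S$ and $\mathcal Q$, and can evaluate $\tilde y$. It accesses $\mathcal F$ only through *fine-tuning calls*. A call submits a score $s:\mathcal X\times\mathcal Y\to\mathbb R$ and receives some $f\in\mathcal F$ maximizing $s(f):=\sum_xs(x,f(x))$. The procedure may output any classifier. Our algorithms use scores supported on a sample, so each call is weighted ERM. Our lower bounds permit arbitrary scores and unlimited computation between calls.

### 3.1 Definitions

**Definition 1 (Expansion).** The checks satisfy $(c,q,\rho)$-expansion if every $f:\mathcal X\to\mathcal Y$ with $\operatorname{err}_S(f)\le\rho$ has
$$\operatorname{err}(f)\le q+\operatorname{viol}(f)/c.$$

Suppose each check equates a point with a random neighbor. Then $\operatorname{viol}$ is the average-case robustness loss of [1]. If also the labels are binary and $\operatorname{viol}(y)=0$, then $\operatorname{viol}(f)$ is the edge boundary of the mistake set of $f$. So Definition 1 is an edge version of expansion, extended to general checks. Its hypothesis concerns only $S$ and its conclusion concerns all of $\mathcal D$, so it accounts for both pseudolabel correction and coverage expansion.

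**Definition 2 (Admissible instance).** For $\theta=(\alpha,\mu,c,q,\rho)$, an instance is *$\theta$-admissible* if $\operatorname{err}_S(\tilde y)\le\alpha$, $\operatorname{viol}(y)\le\mu$, and $(c,q,\rho)$-expansion holds.

Procedures are given $\theta$ and $d$.

### 3.2 Shortcomings of Existing Bounds: An Example

The usual expansion argument extends to any checks. Let $2\alpha\le\rho$. Suppose $f$ disagrees with the teacher on at most an $\alpha$ fraction of $\mathcal D_S$ and has $\operatorname{viol}(f)\le\mu$. Then $\operatorname{err}_S(f)\le2\alpha$, so
$$\operatorname{err}(f)\le q+\mu/c. \tag{1}$$
Such a student exists, namely $y$. But (1) ignores $\Gamma$ and does not say whether training can find one.

Consider a subpopulation on which the true labels are balanced and the teacher always answers 1. Let each check reveal the parity of three random labels there. These checks determine every label. Yet one check says nothing about any one of its inputs, and in a large input space no input is sampled twice. It is unclear what pseudolabels to train on.

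Negation checks also say nothing about individual inputs. However, they cannot distinguish a labeling of the subpopulation from its complement. Under expansion, the subpopulation must then be connected to inputs on which the teacher is informative. The next section shows exactly when reasoning of this kind succeeds.

## 4 Error Bounds for Binary Labels

Let $\mathcal Y=\{0,1\}$. A *unit* is a constraint that fixes one variable.

**Definition 3.** The family $\Gamma$ is in **Class I** if, for one of the following lists, every relation in $\Gamma$ is a conjunction of constraints from that list:

- (a) units, implications $a\to b$, and clauses $a_1\vee\dots\vee a_r$;
- (b) units, implications, and clauses $\neg a_1\vee\dots\vee\neg a_r$;
- (c) units, equalities $a=b$, and negations $a\ne b$.

It is in **Class II** if it is not in Class I and every relation in $\Gamma$ is a conjunction of clauses with at most two literals. Otherwise it is in **Class III**.

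**Theorem 4.1 (Correction).** *Let $\Gamma$ be in Class I or II. Let $0<\alpha\le\rho/(3k+1)$ and $0<\mu\le1$. There is a procedure that, on every $\theta$-admissible instance, outputs with probability at least $1-\beta$ a classifier $f$ with*
$$\operatorname{err}(f)\le q+\frac{C_\Gamma}{c}\cdot\begin{cases}\mu&\text{in Class I},\\ \sqrt\mu&\text{in Class II}.\end{cases}$$
*It makes $\mathrm{poly}(1/\alpha,1/\mu)$ calls and uses $\mathrm{poly}(d,1/\alpha,1/\mu,\log(1/\beta))$ samples and time. The constant $C_\Gamma$ and the polynomials depend only on $\Gamma$.*

The parameter $\mu$ is only an upper bound on $\operatorname{viol}(y)$. So if the checks are always valid and $q=0$, any error $\varepsilon$ is reached at cost polynomial in $1/(c\varepsilon)$. The proof needs only that each call does nearly as well as $y$. Any efficient agnostic learner for $\mathcal F$, proper or not, can therefore replace the oracle.

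With negation checks, the natural convex relaxation can be undecided on many inputs, and rounding it fails. Our algorithm instead grows a partial labeling. It stops when even the *worst* completion, which is wrong on every undecided input, passes almost all checks. Expansion applied to that completion bounds the wrong and undecided inputs together.

**Theorem 4.2 (Limits of correction).** *For every $\Gamma$ there is $c_\Gamma>0$ with the following property. Fix $\alpha\in(0,1/8]$ and $\xi\in(0,1)$. Fix $\mu\in(0,1]$ in Classes I and II, and set $\mu=0$ in Class III. There is $\kappa>0$ such that, for all large $d$, every procedure using at most $2^{\kappa d}$ calls and samples has expected error at least*
$$\tfrac12\min(\alpha,\mu)\ \text{ in Class I},\qquad \tfrac12\min(\alpha,\sqrt\mu)\ \text{ in Class II},\qquad (1-\xi)\alpha\ \text{ in Class III}$$
*on some $(\alpha,\mu,c_\Gamma,0,1/20)$-admissible instance with $\mathcal D_S=\mathcal D$ and $|\mathcal F|\le2^d$. This holds even if the procedure may query the true labels of $\kappa d$ inputs.*

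The expansion constants do not degrade as $\alpha\to0$. In Class III, then, no level of teacher accuracy guarantees that improvement can begin, although (1) gives error zero. In Class II, the rate in (1) is unattainable. Negation and entailment each permit a linear rate, but their combination does not.

## 5 An Optimal Procedure for Arbitrary Labels and Checks

Now let $\mathcal Y$ and $\Gamma$ be arbitrary. The obstruction in Section 3.2 was a set of visible input types within which checks carry no information about individual labels. We make this precise.

**Definition 4 (Template).** A *skeleton* consists of:

- a finite set $\mathcal T$ of types, each with a teacher label in $\mathcal Y\cup\{\varnothing\}$;
- a distribution $w$ on types and a distribution $w_S$ on covered types;
- a distribution $\lambda$ on *check types* $e=(R;t_1,\dots,t_r)$.

A *template* on the skeleton adds a label distribution $p_t$ for each type. It also adds, for each $e$, a distribution $\pi_e$ on $\mathcal Y^r$ **whose $i$-th marginal is $p_{t_i}$**.

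A *rule* $\varphi$ assigns a distribution on $\mathcal Y$ to each *cell* $(t,a)\in\mathcal T\times\mathcal Y$. To compute $\operatorname{err}(\varphi)$, draw $t\sim w$ and $a\sim p_t$, and take the probability that a draw from $\varphi(t,a)$ differs from $a$. Define $\operatorname{err}_S(\varphi)$ using $w_S$. To compute $\operatorname{viol}(\varphi)$, draw $e\sim\lambda$ and $(a_i)\sim\pi_e$, and take the probability that independent draws from the $\varphi(t_i,a_i)$ violate $R$.

The truth is the rule $(t,a)\mapsto a$. Definitions 1 and 2 now apply to templates, with rules in place of labelings. Define
$$V(\theta)=\sup_{\text{skeletons}}\ \min_{h:\mathcal T\to\Delta(\mathcal Y)}\ \sup_{\substack{\theta\text{-admissible templates}\\ \text{on the skeleton}}}\ \sum_t w(t)\big(1-\langle h_t,p_t\rangle\big),$$
where an empty supremum is zero. This quantity involves neither the student class nor the input space.

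Write $\theta^\delta=(\alpha+\delta,\mu+\delta,c,q+\delta,\rho-\delta)$. Call an instance *$\eta$-diffuse* if every input has $\mathcal D_S$-mass at most $\eta$, and a check repeats an input with probability at most $\eta$.

**Theorem 5.1 (Optimal weak-to-strong error).** *Fix $\mathcal Y$, $\Gamma$, $\theta$ and $0<\delta<\rho\le1$.*

*(a) There are $\eta>0$ and $N_0$, independent of $d$ and $\mathcal X$, and a procedure using $N_0$ calls and $N_0d$ samples whose expected error is at most $V(\theta^\delta)+\delta$ on every $\theta$-admissible, $\eta$-diffuse instance.*

*(b) If $V(\theta)>0$, there is $\kappa>0$ such that the following holds for every $\eta>0$ and all large $d$. Every procedure using at most $2^{\kappa d}$ calls and samples has expected error at least $V(\theta)-\delta$ on some $\theta^\delta$-admissible, $\eta$-diffuse instance with $|\mathcal F|\le2^d$.*

Suppose some procedure with a subexponential budget guarantees error $\varepsilon$ on diffuse $\theta^{2\delta}$-admissible instances. The two parts show that the procedure in (a) guarantees $\varepsilon+2\delta$ on diffuse $\theta$-admissible instances.

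That procedure is a form of co-training. It starts by grouping inputs by teacher label. It then fine-tunes students whose outputs reveal the groups of the *other* inputs in a check, splits the groups by these outputs, and repeats. Eventually the checks reveal almost nothing more about individual labels, so the instance is approximately a template.

## 6 Limitations & Conclusion

We classified the binary checks through which fine-tuning can correct a weak teacher, and characterized the optimal error for every finite label set. The logical form of a check matters even when the expansion is fixed.

The lower bounds are worst-case statements about oracle access and independently sampled checks. They do not cover methods that use the student's internal structure or choose checks adaptively. The upper bounds assume $y\in\mathcal F$. They also assume expansion for all labelings near the truth, whereas [1] restricts to sets generated by $\mathcal F$. The constant $N_0$ in Theorem 5.1 is of tower type, so only Theorem 4.1 gives polynomial bounds. An explicit classification for three or more labels remains open.

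## References

[1] H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043.

[2] C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. 2023.

[3] C. Burns, H. Ye, D. Klein, J. Steinhardt. Discovering latent knowledge in language models without supervision. ICLR 2023.

[4] J. Wen et al. Unsupervised elicitation of language models. 2025.

[5] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT 1998.

[6] M.-F. Balcan, A. Blum, K. Yang. Co-training and expansion: Towards bridging theory and practice. NIPS 2004.

[7] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. arXiv:2010.03622.

[8] T. Cai, R. Gao, J. Lee, Q. Lei. A theory of label propagation for subpopulation shift. arXiv:2102.11203.

[9] Q. He, H. Huang. Label-free consistency correction for weak-to-strong generalization. arXiv:2612.14482.

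[10] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. JACM 2010.

[11] H.-Y. He, M. Li. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797.

[12] V. Dalmau, A. Krokhin. Robust satisfiability for CSPs: Hardness and algorithmic results. ACM TOCT 2013.

[13] E. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* 1941.

[14] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[15] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC 2011.

[16] S. Dughmi, A. Pour. Relatively Smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

[17] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.

[18] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Q. 1956.

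[19] S. Khanna, M. Sudan, L. Trevisan, D. Williamson. The approximability of constraint satisfaction problems. SICOMP 2001.

[20] O. Kullmann. Investigations on autark assignments. Discrete Appl. Math. 2000.

[21] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIDMA 2014.

[22] N. Creignou, P. Kolaitis, B. Zanuttini. Structure identification of Boolean relations and plain bases for co-clones. JCSS 2008.

[23] V. Guruswami, Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. Theory of Computing 2012.

[24] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML 2018.

[25] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. Combinatorica 2000.

## Appendix A. Proof of Theorem 4.1

Write each relation in $\Gamma$ as a conjunction of exactly $K$ clauses of the kind its class allows. Repeat clauses as needed, use $a\vee\neg a$ for a trivial relation, and write an equality or negation as two clauses.

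A *random clause* $C$ is a uniformly chosen clause of a check drawn from $\mathcal Q$. If $v(f)$ is the probability that $f$ falsifies $C$, then
$$v(f)\le\operatorname{viol}(f)\le Kv(f).$$
A *teacher clause* $C'$ is the unit "$x$ has label $\tilde y(x)$" for $x\sim\mathcal D_S$.

Each step below uses fresh samples. We divide the failure probability $\beta$ among the polynomially many steps.

### A.1 Convex losses from fine-tuning calls

Code labels as $\pm1$. The first lemma is the Frank–Wolfe method [18].

**Lemma A.1.** *For $h:\mathcal X\to[-1,1]$, let*
$$\Phi(h)=\mathbb E_z\,\phi_z\Big(b_z+\sum_{i\le k}a_{z,i}h(x_{z,i})\Big),$$
*where $z$ can be sampled, $|a_{z,i}|\le1$, and each $\phi_z$ is an explicit convex $B$-Lipschitz function, with $B\ge1$. For $\delta\in(0,1]$, one can find $h$ with $\Phi(h)\le\Phi(y)+\delta$, with high probability, using $\mathrm{poly}(kB/\delta)$ calls on polynomial-size samples.*

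*Proof.* Average each $\phi_z$ over a window of radius $r=\delta/(4B)$. This changes its values by at most $\delta/4$. The new derivative is bounded by $B$ and is $(B/r)$-Lipschitz. Let $\tilde\Phi$ be the resulting objective.

The derivative $G$ of $\tilde\Phi$ at the current $h$ is linear: $G(f)$ is the expectation of a sum of $k$ values of $f$ with coefficients bounded by $B$. By VC uniform convergence, one call returns $f$ with $G(f)\le G(y)+\delta/8$. Convexity gives $G(y-h)\le\tilde\Phi(y)-\tilde\Phi(h)$. So $h'=(1-\gamma)h+\gamma f$ satisfies
$$\tilde\Phi(h')-\tilde\Phi(y)\le(1-\gamma)\big(\tilde\Phi(h)-\tilde\Phi(y)\big)+\gamma\delta/8+2\gamma^2k^2B/r.$$
Take $\gamma=\delta r/(16k^2B)$, so that the last two terms sum to $\gamma\delta/4$. The initial gap is at most $2kB$. After $\lceil\gamma^{-1}\ln(8kB/\delta)\rceil$ steps it is at most $\delta/2$. Undoing the smoothing costs at most $\delta/2$. ∎

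We will round $h$ at a threshold. Each sampled loss is a step function of the threshold with at most $k$ jumps. A polynomial-size sample therefore estimates the loss at all thresholds simultaneously, and we can select a nearly optimal one.

### A.2 Lists (a) and (b)

By symmetry, consider list (a). Rescale $h$ to $[0,1]$ and put $h(\neg x)=1-h(x)$. Define
$$L_C(h)=\Big(1-\sum_{\ell\in C}h(\ell)\Big)_+,\qquad \Phi(h)=\frac{\mathbb E L_C(h)}{\mu}+\frac{\mathbb E L_{C'}(h)}{\alpha}.$$
On labelings, $L_C$ is the indicator that $C$ is false. So $\Phi(y)\le2$, and Lemma A.1 gives $h$ with $\Phi(h)\le5/2$.

Round as in [19]: let $f_\tau=\mathbf 1[h>\tau]$ with $\tau$ uniform on $(0,1/k)$. The probability of falsifying a clause is

- at most $kh(x)$ for $\neg x$;
- at most $k(h(x)-h(x'))_+$ for $x\to x'$;
- $(1-k\max_{x\in C}h(x))_+\le L_C(h)$ for a positive clause or positive unit.

Thus $\mathbb E_\tau\Phi(f_\tau)\le5k/2$, and we can select $f$ with $\Phi(f)\le3k$. It has $\operatorname{err}_S(f)\le(3k+1)\alpha\le\rho$ and $\operatorname{viol}(f)\le3kK\mu$. Expansion gives the claimed bound.

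### A.3 List (c) and Class II

Return to $\pm1$ labels, with $h(\neg x)=-h(x)$. Pad each unit with a constant literal of value $-1$. For $C=\ell\vee\ell'$, let
$$s_C(h)=\tfrac12\big(h(\ell)+h(\ell')\big),$$
and let $s_C^+,s_C^-\ge0$ be its positive and negative parts.

A *partial labeling* is a map $u:\mathcal X\to\{-1,0,1\}$, where $0$ means undecided. A clause is *open* if both literals have value $0$, and *unsafe* if $s_C(u)<0$. Every other clause has a true literal, so all completions of $u$ satisfy it. Define
$$\operatorname{bad}(u)=\mathbb P(C\text{ is unsafe}),\qquad b(u)=\mathbb P(C\text{ is open and }y\text{ makes both literals true}).$$
Partial labelings with no unsafe clause are known as autarkies, and their connection to linear programming is classical [20].

Let $\psi_\tau(a)=\operatorname{sign}(a)\mathbf 1[|a|>\tau]$, with $\tau$ uniform on $[0,1)$. This map is odd, is nondecreasing, fixes $\pm1$, and has mean $a$. So $\psi_\tau(a)+\psi_\tau(a')$ is zero or has the sign of $a+a'$. It follows that
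$$\mathbb E_\tau\, s_C^\pm(\psi_\tau\circ h)=s_C^\pm(h). \tag{2}$$

**Stage 1.** Let $\Phi=\mathbb E s_C^-/\mu+\mathbb E s_{C'}^-/\alpha$. Then $\Phi(y)\le2$. Lemma A.1 and (2) give a partial labeling $u$ with $\Phi(u)\le3$. An unsafe clause has $s^-\ge1/2$. Hence
$$\operatorname{bad}(u)\le6\mu,\qquad \mathbb P_{\mathcal D_S}(u\ne\tilde y)\le6\alpha.$$
Since $k\ge2$, every completion of $u$ has $\operatorname{err}_S\le7\alpha\le\rho$. This stays true when $u$ is extended.

**Lemma A.2.** *Every extension $u$ of the Stage 1 labeling satisfies*
$$\mathbb P_{\mathcal D}(u\ne y)\le q+K\big(\operatorname{bad}(u)+b(u)\big)/c.$$

*Proof.* Let $f$ equal $u$ where $u\ne0$, and $-y$ elsewhere. Then $\operatorname{err}(f)=\mathbb P_{\mathcal D}(u\ne y)$. A clause falsified by $f$ is either unsafe, or open with both literals true under $y$. So $v(f)\le\operatorname{bad}(u)+b(u)$. Apply expansion to $f$. ∎

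The left side bounds the error of every completion of $u$, so the procedure may output any of them.

For list (c), suppose $y$ makes both literals of an open clause true. Then $y$ violates the equality or negation that produced the clause. Hence $b(u)\le\mu$, and the error is at most $q+7K\mu/c$.

**Stage 2 (Class II only).** Put $\delta=\sqrt\mu$. Given the current $u$, define
$$\Psi(h)=\mathbb E\Big[\mathbf 1[C\text{ is open under }u]\,\big(\delta^{-1}s_C^-(h)-s_C^+(h)\big)\Big].$$
This is convex because $\delta\le1$. Also $\Psi(y)\le\delta-b(u)$.

Use Lemma A.1 and (2) to find a partial labeling $u'$ with $\Psi(u')\le\Psi(y)+\delta$. Estimate $\Psi(u')$ to within $\delta$. If the estimate exceeds $-2\delta$, stop. Otherwise copy $u'$ into the undecided entries of $u$, and repeat.

Consider a round that does not stop. Let $m$ be the mass of clauses that cease to be open, and let $m'$ be the mass of those that become unsafe. Then
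$$\frac{m'}{2\delta}-m\le\Psi(u')\le-\delta,$$
so $m\ge\delta$ and $m'\le2\delta m$. The values of $m$ sum to at most 1, so there are at most $1/\delta$ such rounds. Only open clauses can become newly unsafe. Therefore $\operatorname{bad}(u)\le6\mu+2\delta\le8\delta$ at the end.

On stopping, $\Psi(y)\ge-4\delta$, which gives $b(u)\le5\delta$. Lemma A.2 bounds the error by $q+13K\sqrt\mu/c$. ∎

## Appendix B. Templates Are Obstructions

### B.1 A comparison inequality

A large sample of checks can make the posterior of $y$ nearly singular with respect to its prior. The next lemma shows that linear scores cannot exploit this. Its first step is the entropy argument of [21].

**Lemma B.1.** *Let $\nu=\bigotimes_xp_x$ be a distribution on labelings, with every nonzero $p_x(a)$ at least $p_0$. Let $\tilde\nu$ have the same one-point marginals and be a product over disjoint blocks of at most $k$ inputs. Then every set $H=\{f:s(f)>b\}$ satisfies*
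$$\tilde\nu(H)\le\big(144\,p_0^{-2}\,\nu(H)\big)^{\kappa_0},\qquad\kappa_0=p_0^3/(2k).$$

*Proof.* Assume $z=\tilde\nu(H)>0$. Let $p'_x$ be the marginals of $\tilde\nu(\cdot\mid H)$, and put $\Delta_x=\|p'_x-p_x\|_1$. Relative entropy is superadditive over the independent blocks. With data processing and Pinsker's inequality, this gives
$$\ln\frac1z=\mathrm{KL}\big(\tilde\nu(\cdot\mid H)\,\|\,\tilde\nu\big)\ge\frac1k\sum_x\mathrm{KL}(p'_x\|p_x)\ge\frac1{2k}\sum_x\Delta_x^2.$$

If $\Delta_x\le p_0$, put $p''_x=p'_x$. Otherwise let $p''_x$ be a point mass on a label maximizing $s(x,\cdot)$ over the support of $p_x$. In both cases, every nonzero $p''_x(a)$ is at least $p_0/2$, and $\chi^2(p''_x\|p_x)\le\Delta_x^2/p_0^3$.

Let $\nu''=\bigotimes_xp''_x$. The mean score under $\nu''$ is at least the mean under $\tilde\nu(\cdot\mid H)$, which exceeds $b$. Let $Z=\sum_xZ_x$ be the centered score under $\nu''$. Each summand has $\mathbb EZ_x^4\le(2/p_0)(\mathbb EZ_x^2)^2$. By independence, $\mathbb EZ^4\le(3/p_0)(\mathbb EZ^2)^2$. If $Z\not\equiv0$, Hölder and Cauchy–Schwarz give
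$$\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\;\mathbb P(Z\ge0).$$
So $\nu''(H)\ge p_0/12$, which also holds if $Z\equiv0$. By Cauchy–Schwarz again,
$$(p_0/12)^2\le\nu(H)\prod_x\big(1+\chi^2(p''_x\|p_x)\big)\le\nu(H)\,z^{-2k/p_0^3}.$$
Rearranging proves the lemma. ∎

### B.2 Lifting a template

Given a template, let $N=2^{6d}$ and $\mathcal X=\mathcal T\times[N]$. The distributions $\mathcal D$ and $\mathcal D_S$ draw a type from $w$ and $w_S$, respectively, and a uniform index. The teacher labels by type.

Draw $y$ from the product distribution $\nu$ that labels each input of type $t$ according to $p_t$. Let $X_{t,a}$ be the set of inputs with type $t$ and true label $a$. Call $y$ *typical* if
$$|X_{t,a}|=(1\pm N^{-1/3})\,Np_t(a)\quad\text{for all cells }(t,a).$$
By Hoeffding's inequality this has probability $1-o(1)$ as $d\to\infty$. We disregard the other outcomes at a cost of $o(1)$.

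To draw a check, choose $e\sim\lambda$ and $(a_i)\sim\pi_e$, and then independent uniform $x_i\in X_{t_i,a_i}$. The resulting instance is a *lift* of the template. It is $O(1/N)$-diffuse.

A labeling $f$ induces a rule $\varphi_f$, which assigns to $(t,a)$ the distribution of $f$ on $X_{t,a}$. For typical $y$,
$$\operatorname{viol}(f)=\operatorname{viol}(\varphi_f),\qquad\operatorname{err}(f)=(1\pm N^{-1/3})\operatorname{err}(\varphi_f), \tag{3}$$
and likewise for $\operatorname{err}_S$.

**Proposition B.2.** *Fix templates $1,\dots,n$ on one skeleton and a prior $\omega$ on them. Put*
$$\varepsilon_*=\min_h\sum_j\omega_j\sum_tw(t)\big(1-\langle h_t,p^j_t\rangle\big).$$
*There is $\kappa>0$ such that every procedure using at most $2^{\kappa d}$ calls and samples has expected error at least $\varepsilon_*-o(1)$ on some typical lift with $|\mathcal F|\le2^d$. For one binary template, this also holds with $\kappa d$ true-label queries.*

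*Proof.* Draw $j\sim\omega$ and lift template $j$, so that $y\sim\nu_j$. Independently draw $M=\lfloor2^{d/2}\rfloor$ *decoys* from each of $\nu_1,\dots,\nu_n$. Let $\mathcal F$ consist of $y$ and the decoys. The oracle returns $y$ if it strictly beats all decoys. Otherwise it returns the lexicographically first best decoy.

Take $\kappa_0$ from Lemma B.1, with $p_0$ valid for all the templates. We analyze a budget of $m=\lfloor2^{\kappa_0d/5}\rfloor$ calls and checks, and give the procedure all checks in advance. Its other data depend only on the skeleton and count as internal randomness.

*Step 1: an ideal experiment.* Draw $m$ check types from $\lambda$, and draw their inputs uniformly within the specified types. Abort if any inputs coincide. Then draw $j$. Draw $y$ from $\pi^j_e$ on each check and from $p^j_t$ elsewhere, all independently.

For typical $y$ and distinct inputs, an outcome has ideal probability
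$$\omega_j\,\nu_j(y)\prod_{\text{checks}}\Big[\lambda(e)\,\pi^j_e(a_1,\dots,a_r)\prod_i\frac1{Np^j_{t_i}(a_i)}\Big],\qquad a_i=y(x_i).$$
Its real probability has $|X_{t_i,a_i}|$ in each denominator. The ratio is $(1\pm N^{-1/3})^{km}=1+o(1)$. These outcomes have total real probability $1-o(1)$, because $m^2/N\to0$.

The two experiments are therefore $o(1)$ apart in total variation, and we work in the ideal one. There the checks are independent of $j$. Given the checks and $j$, the law of $y$ satisfies the hypothesis of Lemma B.1 with $\nu=\nu_j$.

*Step 2: a run on the decoys alone.* Fix the checks and the internal randomness, and run the procedure against the decoys only. Let $H_i$ be the set of labelings that strictly beat every decoy on call $i$. We claim that, averaging over the decoys,
$$\mathbb E\,\nu_j(H_i)\le\frac m{M+1}.$$
Add one more draw $f'\sim\nu_j$ to the decoys. If $f'\in H_i$, then $f'$ differs from all other decoys, and the run on the enlarged set returns it by call $i$. That run depends only on the set of decoys. At most $m$ of the $M+1$ draws from $\nu_j$ can be both unique and returned. Exchangeability proves the claim.

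*Step 3: the truth is never returned.* By Lemma B.1 and Jensen's inequality,
$$\mathbb P\Big(y\in\bigcup_iH_i\Big)\le m\big(144\,p_0^{-2}\,m/M\big)^{\kappa_0}=o(1).$$
Outside this event, the actual run equals the decoy run.

Given the checks, the output of the decoy run is independent of $(j,y)$. Given also $j$, each input of type $t$ has label distribution $p_t^j$. So this output has expected error at least $\varepsilon_*$. Averaging yields a fixed typical instance as claimed.

*True-label queries.* Take $\kappa=\kappa_0/10$, and run the procedure on all of the at most $2^{\kappa d}$ possible answer sequences. This uses at most $m$ calls in total, so with probability $1-o(1)$ every branch agrees with its decoy run.

The error of each branch's output has mean at least $\varepsilon_*$ over $y$. By independence of the blocks, its variance is at most $k/N$. Chebyshev's inequality and a union bound show that all branches have error at least $\varepsilon_*-2^{-d}$, with probability $1-o(1)$. ∎

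**Proof of Theorem 5.1(b).** Choose a skeleton whose value exceeds $\max(0,V(\theta)-\delta/2)$. The payoff is affine in each of $h$ and $p$, and $h$ ranges over a compact convex set. The minimax theorem gives a finite mixture of admissible templates with $\varepsilon_*>V(\theta)-\delta/2$. By (3), their typical lifts are $\theta^\delta$-admissible for large $d$. Apply Proposition B.2. ∎

## Appendix C. Proof of Theorem 4.2

Say that $\Gamma$ *defines* a relation if the relation is an existentially quantified conjunction of relations from $\Gamma$, with variables or the constants $0,1$ as arguments.

We use Post's classification [13], in the relational form of [22]. A family of Boolean relations closed under such definitions is either contained in the family generated by one list of Definition 3, or is one of five families: 2-CNF, affine, Horn, dual Horn, or all relations. Consequently:

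- In Class II, $\Gamma$ defines every 2-CNF relation.
- In Class III, $\Gamma$ defines every affine relation, every Horn relation, or every dual Horn relation.

All templates below have $w_S=w$. They contain two *anchor* types $A_0,A_1$ with constant labels $0,1$. The anchors equally share the weight not assigned to other types, and each has weight at least $1/4$. The teacher gives each type its more likely label. Its error is then exactly the value $\varepsilon_*$ of Proposition B.2.

For $c_0\le1$, call such a template *$c_0$-rigid* if every deterministic rule with $\operatorname{err}(\varphi)\le1/8$ has $\operatorname{viol}(\varphi)\ge c_0\operatorname{err}(\varphi)$. These rules necessarily label both anchors correctly.

**Lemma C.1.** *A $c_0$-rigid template over relations defined by $\Gamma$ can be converted to a template over $\Gamma$ with $(c_1,0,1/16)$-expansion. The conversion preserves $\varepsilon_*$ and does not increase the violation rate of the truth. The constant $c_1>0$ depends only on $c_0$, $\Gamma$ and the relations used.*

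*Proof.* Fix definitions with at most $K'$ conjuncts each. For every label tuple $a$, fix values of the quantified variables that witness the relation whenever $a$ satisfies it.

For each check type $e$, create a type of weight zero for each quantified variable. Give it the label distribution induced by $a\sim\pi_e$. Replace constants by anchors. Then replace $e$ by a uniformly chosen conjunct, with the induced joint label distribution. Coinciding check types are merged by averaging.

The marginal conditions hold, and the truth's violation rate does not increase. If a deterministic rule labels the anchors correctly and violates a defined relation, it violates some conjunct. So the new template is $(c_0/K')$-rigid.

Next halve all check weights. With the remaining probability, draw $t\sim w$ and use an equality check on $(t,t)$, with two identical labels distributed as $p_t$.

Let $\varphi$ be any rule with $\operatorname{err}(\varphi)\le1/16$. Let $\bar\varphi$ choose its more likely output in each cell. Let $m_{t,a}\le1/2$ be the probability of the other output, and put $\bar m=\sum w(t)p_t(a)m_{t,a}$. Then
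$$\operatorname{err}(\bar\varphi)\le2\operatorname{err}(\varphi)\le1/8,\qquad\operatorname{err}(\varphi)\le\operatorname{err}(\bar\varphi)+\bar m.$$
The added equality checks fail with probability at least $\bar m$, since $2m(1-m)\ge m$ for $m\le1/2$. On any other check, $\varphi$ agrees with $\bar\varphi$ in all positions with probability at least $2^{-k}$. Therefore
$$\operatorname{viol}(\varphi)\ge\frac12\Big(\bar m+\frac{c_0}{2^kK'}\operatorname{err}(\bar\varphi)\Big)\ge\frac{c_0}{2^{k+1}K'}\operatorname{err}(\varphi).\qquad∎$$

For each $\varepsilon\in(0,1/8]$ we now build rigid templates with $\varepsilon_*=\varepsilon$. In verifying rigidity, we consider a deterministic rule with error in $(0,1/8]$ and ignore cells of probability zero.

**Equality.** Add a type $U$ with weight $2\varepsilon$ and uniform labels. Check equality on $(A_0,A_1)$ with probability $\varepsilon$, and on $(A_0,A_0)$ otherwise. Both the truth and the rule have violation rate $\varepsilon$. The rule has error at most $2\varepsilon$, so the template is $\frac12$-rigid.

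**2-CNF.** Use $U$ as above, and a type $W$ with weight zero and $p_W(1)=\frac12+\varepsilon$. The checks are:

| Relation | Types | Weight | Label distribution |
|---|---|---|---|
| $a\ne b$ | $(U,U)$ | $\frac13$ | $01$ and $10$, each $\frac12$ |
| $a\to b$ | $(U,W)$ | $\frac23-\varepsilon$ | $11$: $\frac12$; $\ 01$: $\varepsilon$; $\ 00$: $\frac12-\varepsilon$ |
| $\neg a\vee\neg b$ | $(W,W)$ | $\varepsilon$ | $11$: $2\varepsilon$; $\ 01$ and $10$, each $\frac12-\varepsilon$ |

The truth has violation rate $2\varepsilon^2$. If the rule gives both cells of $U$ the same label, it fails all checks in the first row. Otherwise it labels $(U,0)$ as 1.

If it then labels some cell of $W$ as 0, the second row contributes at least $\varepsilon/2$ to its violation rate. If it does not, the third row contributes $\varepsilon$. Its error is at most $2\varepsilon$, so the template is $\frac14$-rigid.

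**Affine.** Use $U$ as above. On $(U,U,U)$, check $a\oplus b\oplus c=0$ or $a\oplus b\oplus c=1$, each with weight $\frac12$ and with labels uniform on the relation. The truth passes every check. A rule that mislabels $(U,a)$ fails on the label tuple $(a,a,a)$, which has probability $1/8$. So the template is 1-rigid.

**Horn.** We use a halving construction related to the integrality gaps of [23]. Choose $J\ge2$ with $\varepsilon2^J\in(\frac14,\frac12]$. Add types $U_0,\dots,U_J$, where $U_j$ has label 0 with probability $2^{-j}$. Give $U_J$ weight $\varepsilon2^J$ and the others weight zero.

For $0\le j<J$, check $(a\wedge b)\to c$ on $(U_{j+1},U_{j+1},U_j)$ with weight $2^{j-J}$. The labels are $010$ and $100$ with probability $2^{-j-1}$ each, and $111$ otherwise. With the remaining weight $2^{-J}$, check that $U_0$ has label 0. The marginal conditions hold, and the truth passes every check.

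The cell $(U_J,1)$ has mass above $1/8$, so the rule labels it correctly. The rule therefore has error exactly $\varepsilon$ and labels both cells of $U_J$ as 1.

If it labels all cells of all $U_j$ as 1, it fails the last check. Otherwise let $j<J$ be largest such that a cell of $U_j$ is labeled 0. That cell has probability at least $2^{-j}$ within its type, and all cells of $U_{j+1}$ are labeled 1. Level $j$ then contributes at least $2^{j-J}2^{-j}$ to the violation rate.

In either case the violation rate is at least $2^{-J}\ge\varepsilon$, so the template is 1-rigid. Exchanging 0 and 1 handles dual Horn.

**Finishing the proof.** Choose the template as follows:

- in Class I, the equality template with $\varepsilon=\frac23\min(\alpha,\mu)$;
- in Class II, the 2-CNF template with $\varepsilon=\frac23\min(\alpha,\sqrt\mu)$;
- in Class III, an affine, Horn or dual Horn template with $\varepsilon=(1-\xi/2)\alpha$.

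Apply Lemma C.1, noting that $c_1$ does not depend on $\varepsilon$. By (3), typical lifts are $(\alpha,\mu,c_1/2,0,1/20)$-admissible for large $d$. Proposition B.2 gives expected error at least $\varepsilon-o(1)$, which proves all three bounds. ∎

## Appendix D. Proof of Theorem 5.1(a)

The argument combines refinement in the style of multicalibration [24] with the iteration used for strong regularity [25]. Set $\xi=\delta\min(c,1)/(10k)$ and $\eta=\xi^3$. Here "bounded" means bounded independently of $d$ and $\mathcal X$.

A *probe* chooses one of the sources $\mathcal D,\mathcal D_S,\mathcal Q$ uniformly and samples from it. For a check, it also chooses a uniform position. Let $x$ be the selected input. All probabilities in D.1 refer to a probe.

For a partition $\tau:\mathcal X\to\mathcal T$, the *context* $z_\tau$ records the source and $\tau(x)$. For a check it also records the relation, the selected position, and the types of all its inputs.

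### D.1 Finding the types

**Lemma D.1.** *Fix a partition $\tau$ of bounded size, and let $z=z_\tau$. With a bounded number of calls and $O(d)$ samples, one can find, with any prescribed constant confidence, a refinement $\tau'$ of bounded size with*
$$\mathbb E\big\|\mathbb P(y(x)\in\cdot\mid z,\tau'(x))-\mathbb P(y(x)\in\cdot\mid\tau'(x))\big\|_1\le\xi^2.$$

*Proof.* Start from $\tau'=\tau$. For a labeling $f$, use the joint law of $(t,a,z)=(\tau'(x),f(x),z)$ to define
$$\operatorname{dep}(f)=\sum_{t,a,z}\big|\mathbb P(t,a,z)-\mathbb P(t,a)\mathbb P(z\mid t)\big|.$$
The quantity to be bounded is $\operatorname{dep}(y)$.

We have $\operatorname{dep}(f)=\max_\sigma G_\sigma(f)$, where $\sigma$ ranges over the boundedly many sign patterns on triples, and
$$G_\sigma(f)=\mathbb E\Big[\sigma(t,f(x),z)-\sum_{z'}\mathbb P(z'\mid t)\,\sigma(t,f(x),z')\Big].$$
The laws $\mathbb P(\cdot\mid t)$ can be estimated in average total variation from a bounded sample. Each $G_\sigma$ is then an expected bounded score, up to arbitrarily small error. By uniform convergence, one call on $O(d)$ fresh samples returns $f_\sigma$ with $G_\sigma(f_\sigma)\ge G_\sigma(y)-\xi^2/4$.

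Estimate each $G_\sigma(f_\sigma)$ to within $\xi^2/4$. If all estimates are at most $\xi^2/2$, then $\operatorname{dep}(y)\le\xi^2$, and we stop. Otherwise we have found $f_\sigma$ with $\operatorname{dep}(f_\sigma)\ge\xi^2/4$. Split $\tau'$ by its output and repeat, keeping $z$ fixed.

By Pinsker's inequality, each split raises the mutual information $I(z;\tau'(x))$ by at least $\xi^4/32$. This information is at most the entropy of $z$, so the number of splits is bounded. ∎

Let $\tau_0$ partition inputs by teacher label. Apply the lemma $J=\lceil|\mathcal Y|/\xi^4\rceil$ times, with total failure probability at most $\xi$, to obtain $\tau_1,\dots,\tau_J$.

Let $P_j=\mathbb P(y(x)\in\cdot\mid\tau_j(x))$. These vectors form a martingale in the simplex, so $\sum_j\mathbb E\|P_{j+1}-P_j\|_2^2\le1$. Since $z_{\tau_j}$ determines $P_j$, Jensen's inequality and the lemma give
$$\mathbb E\big\|\mathbb P(y(x)\in\cdot\mid z_{\tau_j})-P_j\big\|_1\le\xi^2+\mathbb E\|P_{j+1}-P_j\|_1.$$
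The right side averages to at most $2\xi^2$ over $j<J$. The procedure chooses $j<J$ uniformly and sets $\tau=\tau_j$. By Markov's inequality, except with probability $2\xi$,
$$\mathbb E\big\|\mathbb P(y(x)\in\cdot\mid z_\tau)-\mathbb P(y(x)\in\cdot\mid\tau(x))\big\|_1\le\xi. \tag{4}$$

### D.2 Labeling the types

The procedure forms a skeleton from the empirical distributions of types under $\mathcal D$ and $\mathcal D_S$, and of check types under $\mathcal Q$. With a bounded sample, all three are accurate to $\xi$ in total variation, except with probability $\xi$.

It then takes $h$ attaining the minimum for this skeleton in the definition of $V(\theta^\delta)$. This is a finite-dimensional problem of bounded size. It labels $x$ by a draw from $h_{\tau(x)}$.

To analyze this output, we exhibit a $\theta^\delta$-admissible template on the skeleton that is close to the instance. Let $p_t$ be the law of $y(x)$ given $\tau(x)=t$ under a probe. For each check type $e$, take the actual conditional law of its true labels. Pass coordinate $i$ through a maximal coupling with $p_{t_i}$, and call the resulting joint law $\pi_e$. It has the required marginals.

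A probe selects a given source and position with probability at least $1/(3k)$. By (4), the couplings therefore change the label tuple of a random check with probability at most $3k\xi/2$. Including the estimation error, each of the following laws is within $\zeta=2k\xi$ of its template counterpart in total variation:

- $(\tau(x),y(x))$ under $\mathcal D$;
- $(\tau(x),y(x))$ under $\mathcal D_S$;
- the check type and true label tuple under $\mathcal Q$.

In particular, the template has teacher error at most $\alpha+\delta$, and its truth has violation rate at most $\mu+\delta$.

To verify expansion, take a rule $\varphi$ with $\operatorname{err}_S(\varphi)\le\rho-\delta$. Draw a labeling $f$ of the instance by sampling $f(x)\sim\varphi(\tau(x),y(x))$ independently for each $x$. The means of $\operatorname{err}(f)$ and $\operatorname{err}_S(f)$ are within $\zeta$ of the corresponding errors of $\varphi$. Since checks rarely repeat an input,
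$$\mathbb E\operatorname{viol}(f)\le\operatorname{viol}(\varphi)+\zeta+\eta.$$
The variance of $\operatorname{err}_S(f)$ is at most $\sum_x\mathcal D_S(x)^2\le\xi^3$. As $\zeta+\xi\le\delta$, Chebyshev's inequality gives $\operatorname{err}_S(f)\le\rho$ with probability at least $1-\xi$. Applying the expansion of the instance on this event,
$$\operatorname{err}(\varphi)\le\zeta+\xi+q+\frac{\operatorname{viol}(\varphi)+\zeta+\eta}{c}\le q+\delta+\frac{\operatorname{viol}(\varphi)}c.$$

The template is therefore $\theta^\delta$-admissible, so $h$ has error at most $V(\theta^\delta)$ on it. Passing back to the instance adds at most $\zeta$, and the failure events add at most $4\xi$. The expected error is at most $V(\theta^\delta)+\delta$. ∎
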